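# The Exact Size of the Sampling Error under Second Order Dominance Constraints: A Pure Noise Model without the Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much pure noise can be added to a benchmark $Y$ before a sample reveals that second order dominance has been lost. The outcome is $Y+x^TZ$, where $Z$ has $n$ i.i.d. standardized sub-Gaussian coordinates independent of $Y$. The true feasible set is $\{0\}$, and the Slater condition fails. Let $N$ be the sample size, with $n\to\infty$ and $n/N\to0$. For every fixed integrable $Y$, we prove that the squared radius of the sample feasible set is $4(n-\frac12\log N)_+/(NI)+o_P(n/N)$, where $I\in(0,\infty]$ is a one-sided Fisher information of $Y$. We obtain similar formulas for the largest sample mean gain and, if $I<\infty$, for the norm of the optimal solutions. The constants do not depend on the law of the noise. If the constraint is relaxed to a compact interval, and $Y$ has a Lipschitz density that is positive there, the formulas hold with modified constants and no logarithmic term.

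**Key words.** Second order dominance, sample average approximation, Slater condition, Fisher information, high dimensional asymptotics

## 1 Introduction

Second order dominance expresses that every risk averse decision maker prefers one random outcome to another. For integrable $X$ and $Y$, we write $X\succeq_2Y$ if

$$\mathbb E[(t-X)_+]\le \mathbb E[(t-Y)_+],\qquad\forall t\in\mathbb R. \tag{1}$$

Dentcheva and Ruszczyński [5] proposed using this relation as a constraint. We study the program

$$\max_{x\in\mathbb R^n}\ \mathbb E[x^TZ]\qquad\text{s.t.}\quad Y+x^TZ\succeq_2Y, \tag{2}$$

where $Z$ is pure noise: its coordinates are i.i.d., centered, of unit variance, sub-Gaussian and independent of the benchmark $Y$. For example, in a normal market obeying the capital asset pricing model, the zero-cost, zero-beta positions take this form in a suitable basis. With $\xi=(Y,Z)$ and

$$H(x,t,\xi):=(t-Y-x^TZ)_+-(t-Y)_+,$$

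problem (2) is the case $T=\mathbb R$ of

$$\max_{x\in\mathbb R^n}\ \mathbb E[x^TZ]\qquad\text{s.t.}\quad \mathbb E[H(x,t,\xi)]\le0,\quad\forall t\in T. \tag{3}$$

A compact interval $T$ gives the usual relaxed problem.

Liu and Xu [13] proved that the feasible set of a relaxed dominance constrained program is Lipschitz in the probability measure under the Slater condition. They also proved exponential convergence of the sample average approximation (SAA). Dentcheva and Römisch [4] obtained a limit theorem for the optimal value, in fixed dimension and under a condition of Slater type. Finite sample upper bounds are available when the constraints are given a tolerance [8], or under metric regularity or the Slater condition [15]. Arvanitis [2] bounds the probability of false dominance for norm constrained portfolios.

In (3) the benchmark is efficient, which is the null hypothesis of efficiency tests such as [16], and no choice of $T$ restores the Slater condition. Every improvement found in the sample is therefore spurious. Our question is how large these improvements are. To our knowledge, no earlier result gives their exact size in growing dimension.

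Let $R_N$ be the largest norm of an SAA feasible point, and let $\vartheta_N$ be the SAA optimal value. Suppose that $n\to\infty$ and $n/N\to0$, with the laws of $Y$ and of a noise coordinate fixed. We prove the following (Theorem 3.5).

- For $T=\mathbb R$ and every integrable $Y$,
$$R_N^2=\frac{4\,(n-\frac12\log N)_+}{N I}+o_P\Big(\frac nN\Big),\qquad \vartheta_N=\frac{(n-\frac12\log N)_+}{Nc}+o_P\Big(\frac nN\Big). \tag{4}$$
The constants $I,c\in(0,\infty]$ depend only on the law of $Y$. When they are finite, we also determine the norm of the optimal solutions. For a normal benchmark with variance $\sigma^2$, we have $4/I=8\sigma^2$ and $1/c\approx2.12\,\sigma$.

- If $T$ is a compact interval and $Y$ has a Lipschitz density that is positive on $T$, then (4) holds with $n$ in place of $(n-\frac12\log N)_+$ and with constants that depend on $T$.

Two ingredients of (4) have appeared in other settings. The constant $I$ is a one-sided version of the antitonic information of Feng, Kao, Xu and Samworth [6], which governs convex M-estimation. The dimension $\frac12\log N$ is the threshold found by Kabluchko, Vysotsky and Zaporozhets [9] for the convex hull of a symmetric random walk to contain the origin. That threshold concerns only the tangent cone of our feasible set, whereas (4) measures the set itself. The main difficulty is to satisfy all the sample constraints exactly, including those in the extreme lower tail, where our quadratic expansion is too inaccurate.

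Section 2 treats the true problem and its sensitivity to small noise. Section 3 proves the main theorem, using a random matrix lemma that is proved in the appendix.

We write $\|\cdot\|$ for the Euclidean norm and the norm of $L^2(0,1)$, $\mathcal B$ for the closed unit ball, and $g,\tilde g$ for independent standard normal vectors. For $v\in\mathbb R^p$, $S_k(v)$ is the sum of the first $k$ coordinates and $L_k(v)$ is the sum of the $k$ smallest. We write $v\succeq y$ if $\sum_i(t-v_i)_+\le\sum_i(t-y_i)_+$ for all $t$. Equivalently, $L_k(v)\ge L_k(y)$ for all $k$; see [14]. We put

$$\mathcal K(y):=\{z:y+z\succeq y\},\qquad \mathcal M_p:=\{\mu\in\mathbb R^p:\mu_1\ge\dots\ge\mu_p\ge0\}.$$

The vector $\mathbf 1_k$ is the indicator of the first $k$ coordinates, and $\gamma(\mathcal S):=\mathbb E\sup_{v\in\mathcal S}|g^Tv|$. If $0\in\mathcal S$, then $\gamma(\mathcal S)\le2\,\mathbb E\sup_{v\in\mathcal S}g^Tv$. Constants $C$ do not depend on $n$ or $N$. The abbreviation w.h.p. means with probability tending to one.

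## 2 Sensitivity analysis

The following assumption is in force throughout.

**Assumption 2.1** *The benchmark $Y$ is integrable, with distribution function $F$. The coordinates of $Z$ are independent copies of a sub-Gaussian variable $\zeta$ with mean $0$ and variance $1$, and $Z$ is independent of $Y$. The set $T$ and the laws of $Y$ and $\zeta$ are fixed, and one of the following holds:*

*(a) $T=\mathbb R$;*

*(b) $T=[t_0,t_1]$ with $t_0<t_1$, and $Y$ has a Lipschitz density on $\mathbb R$ that is positive on $T$.*

Let $\rho(s,z):=(z+s)_+$ for $s\le0$ and $\rho(s,z):=(-z-s)_+$ for $s>0$. As in Knight's identity for quantile regression [10],

$$H(x,t,\xi)=-x^TZ\,1_{\{Y\le t\}}+\rho(Y-t,x^TZ). \tag{5}$$

**Proposition 2.2** *We have $\mathbb E[H(x,t,\xi)]\ge0$ for all $x$ and $t$, and the feasible set of (3) is $\{0\}$.*

**Proof.** By (5), $\mathbb E[H(x,t,\xi)]=\mathbb E[\rho(Y-t,x^TZ)]\ge0$. Since $\int\rho(s,z)\,ds=z^2/2$, the integral of this expectation over $t\in\mathbb R$ is $\|x\|^2/2$. This settles case (a). In case (b), the density is positive near each $t\in T$, so the expectation is positive for $x\ne0$. ■

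If $Y$ has a bounded density, the same calculation bounds the constraint residual by $C\|x\|^2$. The linear error bound on which [13] relies is thus false here. We use the following constants instead.

**Definition 2.3** Let $\Psi$ be the cone of functions $\psi(t)=\int_t^\infty\varphi(s)\,ds$, where $\varphi\ge0$ is smooth with compact support in $T$. Put $\beta(\psi):=-\mathbb E[\psi'(Y)]$ and $\Psi_1:=\{\psi\in\Psi:\mathbb E[\psi(Y)^2]=1\}$. Define

$$I:=\sup_{\psi\in\Psi_1}\beta(\psi)^2,\qquad c:=\sup_{\psi\in\Psi_1}\frac{\beta(\psi)}{1+\mathbb E[\psi(Y)]}. \tag{6}$$

Then $0<I\le\infty$ and $\sqrt I/2\le c\le\sqrt I$. We abbreviate $\mathbb E[\psi(Y)]$ to $\mathbb E\psi$, and similarly for other functions of $Y$. The next lemma adapts the score matching argument of [6]. In case (a) it does not presuppose a density.

**Lemma 2.4** *Suppose that $I<\infty$. Then $Y$ has a density $f$, and there are nonnegative nonincreasing functions $w_0,w_c\in L^2(0,1)$ with the following properties, where $\bar w:=\int_0^1w_c$.*

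*(i) For $w\in\{w_0,w_c\}$ and $W(p):=\int_0^pw$,*
$$f(t)\le W(F(t)),\qquad\forall t\in T. \tag{7}$$

*(ii) $\|w_0\|^2=I$ and $\|w_c\|^2=2c\bar w$.*

*(iii) There are $\psi_j\in\Psi_1$ with $\beta(\psi_j)\to\bar w$ and $1+\mathbb E\psi_j\to\bar w/c$.*

**Proof.** For $\alpha\in\{0,c\}$, let $\sigma:=\sup_{\Psi_1}(\beta(\psi)-\alpha\mathbb E\psi)$, and let $\psi_j\in\Psi_1$ be a maximizing sequence. By (6), $\sigma=\sqrt I$ if $\alpha=0$, and $\sigma=c$ if $\alpha=c$. Put

$$J(\psi):=2\beta(\psi)-2\alpha\mathbb E\psi-\mathbb E\psi^2.$$

Note that $\mathbb E\psi^2=0$ implies $\beta(\psi)=0$. By scaling, $\sup_\Psi J=\sigma^2=\lim_jJ(\sigma\psi_j)$. Also

$$J\Big(\frac{\psi+\tilde\psi}2\Big)=\frac{J(\psi)+J(\tilde\psi)}2+\frac14\mathbb E(\psi-\tilde\psi)^2.$$

Hence $\psi_j(Y)$ converges in $L^2$ to a limit $\psi_*(Y)$ of norm one, which does not depend on the maximizing sequence. Set $w_\alpha:=\alpha+\sigma\,\psi_*\circ F^{-1}$. As an $L^2$ limit of nonnegative nonincreasing functions, it has a version with these properties. Parts (ii) and (iii) follow, since for $\alpha=c$ we have $\bar w=c(1+\mathbb E\psi_*)$.

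For part (i), take $\psi\in\Psi$ and $s>0$. In the inequality $J(\sigma\psi_j+s\psi)\le\sigma^2$, let $j\to\infty$ and then $s\downarrow0$. This gives $\beta(\psi)\le\mathbb E[(\alpha+\sigma\psi_*)\psi]$. By Fubini's theorem, this says that

$$\mathbb E[\varphi(Y)]\le\int\varphi(t)\,W(F(t))\,dt$$

for every smooth $\varphi\ge0$ with compact support in $T$. In case (a), it follows that $Y$ has a density with a version satisfying (7). In case (b), (7) follows by continuity. ■

**Example 2.5** Let $T=\mathbb R$, and let $f$ be log-concave and absolutely continuous with finite Fisher information. Put $Q:=f'(Y)/f(Y)$. Then $\beta(\psi)=\mathbb E[Q\psi(Y)]$, and completing the square in $J$ gives $\sigma\psi_*(Y)=(Q-\alpha)_+$. Therefore

$$I=\mathbb E[Q_+^2],\qquad \mathbb E[(Q-c)_+^2]=c^2,\qquad \bar w=\mathbb E[\max(Q,c)].$$

For standard normal $Y$, we get $I=1/2$, $c\approx0.471$ and $\bar w\approx0.678$.

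We next estimate the correction needed to restore dominance after a sample is perturbed by normal noise. This estimate will replace the quadratic expansion in the lower tail.

**Proposition 2.6** *Let $w\in L^2(0,1)$ be nonnegative and nonincreasing, and put $W(p)=\int_0^pw$. Let $y\in\mathbb R^m$, $m\ge2$, be an i.i.d. sample, independent of $g$, from any law whose density $f$ and distribution function $F$ satisfy $f\le W\circ F$ on $\mathbb R$. Then, with an absolute constant $C$,*

$$\mathbb E\operatorname{dist}(sg,\mathcal K(y))\le C\big(s^2\sqrt m\,\|w\|+s\log^{3/2}m\big),\qquad\forall s>0.$$

**Proof.** We first show that, for any $v,q\in\mathbb R^m$,

$$L_k(y)-L_k(v)\le S_k(q)\ \text{ for all }k\quad\Longrightarrow\quad\operatorname{dist}(v-y,\mathcal K(y))\le\|q\|. \tag{8}$$

Let $v+\lambda$ be the projection of $v$ onto $y+\mathcal K(y)$. This set is stable under adding nonnegative vectors, so $\lambda\ge0$. It contains the permutation $\hat y$ of $y$ that is ordered oppositely to $\lambda$. Let $\lambda^\downarrow$ be the decreasing rearrangement of $\lambda$, with $\lambda^\downarrow_{m+1}=0$. The projection inequality and summation by parts give

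$$\|\lambda\|^2\le\lambda^T(\hat y-v)\le\sum_k(\lambda_k^\downarrow-\lambda_{k+1}^\downarrow)\big(L_k(y)-L_k(v)\big)\le q^T\lambda^\downarrow\le\|q\|\|\lambda\|.$$

This proves (8).

Now fix $\tau>0$. Let $f_\tau$ and $F_\tau$ be the density and distribution function of $y_1+\tau g_1$, and put $U_i:=F_\tau(y_i+\tau g_i)$. Since $W$ is concave, Jensen's inequality gives $f_\tau\le W\circ F_\tau$. Integration over $g_1$ gives $-\mathbb E[g_11_{\{y_1+\tau g_1\le t\}}]=\tau f_\tau(t)$. Hence

$$\mathbb E[-g_1\mid U_1\le p]\le\tau W(p)/p,\qquad \mathbb E[e^{g_1^2/4}\mid U_1\le p]\le\sqrt2/p.$$

By the second bound, the conditional sub-Gaussian norm of $g_1$ is at most $C\sqrt{\log(2/p)}$.

Given the order statistic $U_{(k)}=p$, the $k-1$ pairs $(U_i,g_i)$ with $U_i<p$ form an i.i.d. sample from this conditional law. Center the sum of their $g_i$ conditionally, and divide it by $\sqrt{k\log(2/U_{(k)})}$. The result $X_k$ has sub-Gaussian norm at most $C$, so $\mathbb E\max_kX_k^2\le C\log m$. Also $\mathbb E\log(2/U_{(1)})\le C\log m$. Thus

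$$\Xi_\tau:=\max_k|X_k|\sqrt{\log(2/U_{(1)})}+\max_i|g_i|$$

satisfies $\mathbb E\,\Xi_\tau\le C\log m$.

Since $W$ is nondecreasing and $W(p)/p$ is nonincreasing,

$$(k-1)\frac{W(U_{(k)})}{U_{(k)}}\le\Theta_\tau\,mW(k/m),\qquad\Theta_\tau:=\max_{2\le j\le m}\frac{j}{mU_{(j)}}\ge1.$$

The bound $\mathrm{Prob}\{U_{(j)}\le j/(um)\}\le(e/u)^j$, summed over $j\ge2$, gives $\mathbb E\,\Theta_\tau\le C$. If $J_k(\tau)$ indexes the $k$ smallest coordinates of $y+\tau g$, we have shown that

$$-\sum_{i\in J_k(\tau)}g_i\le\tau\Theta_\tau\,mW(k/m)+\Xi_\tau\sqrt k.$$

For almost every $\tau$, the left side is the derivative of $-L_k(y+\tau g)$. Integrating over $(0,s)$ shows that (8) applies to $v=y+sg$, with

$$q_i=\Big(\int_0^s\tau\Theta_\tau\,d\tau\Big)\,m\int_{(i-1)/m}^{i/m}w+\Big(\int_0^s\Xi_\tau\,d\tau\Big)\big(\sqrt i-\sqrt{i-1}\big).$$

The two deterministic vectors in this formula have norms at most $\sqrt m\|w\|$ and $C\sqrt{\log m}$. Taking expectations gives the result. ■

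## 3 Empirical probability measure

Let $\xi^i=(Y^i,Z^i)$, $i=1,\dots,N$, be an i.i.d. sample. The SAA problem is

$$\max_{x\in\mathbb R^n}\ \frac1N\sum_{i=1}^Nx^TZ^i\qquad\text{s.t.}\quad H_N(x,t):=\frac1N\sum_{i=1}^NH(x,t,\xi^i)\le0,\quad\forall t\in T. \tag{9}$$

Let $\mathcal F_N$ be its feasible set and $\vartheta_N$ its optimal value. The set $\mathcal F_N$ is closed and convex, and it contains $0$. By Proposition 2.2, $R_N:=\sup_{x\in\mathcal F_N}\|x\|$ is the Hausdorff distance between the sample and true feasible sets. From now on, $n=n_N\to\infty$ and $n/N\to0$.

Let $y_1\le\dots\le y_N$ be the ordered values of the $Y^i$. Let $A$ be the $N\times n$ matrix whose rows $A_i$ are the corresponding noise vectors, with ties broken by index. Then $A$ has i.i.d. entries and is independent of $y$.

The function $H_N(x,\cdot)$ is convex between consecutive $y_k$, nondecreasing below $y_1$, and nonincreasing above $y_N$. As in [5], it therefore suffices to check the constraint at the points $y_k\in T$ and, in case (b), at $t_0$ and $t_1$. In case (a), a feasible $x$ satisfies $S_k(y+Ax)\ge L_k(y+Ax)\ge S_k(y)$, so

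$$\mathcal F_N\subset\mathcal C:=\{x:S_k(Ax)\ge0,\ k=1,\dots,N\}. \tag{10}$$

The cone $\mathcal C$ is the sample form of marginal conditional dominance [17].

We use two known facts. First, if $D$ has $p$ independent isotropic rows with uniformly bounded sub-Gaussian norms, then [12, Theorem 1.1] gives, for every bounded set $\mathcal S$,

$$\mathbb E\sup_{v\in\mathcal S}\big|\,\|Dv\|-\sqrt p\,\|v\|\,\big|\le C\gamma(\mathcal S). \tag{11}$$

This applies to both $A$ and $A^T$. Second, the norm of the projection of $g$ onto $\mathcal M_p$ has second moment $\frac12\sum_{k\le p}1/k$; see [1]. This norm is $1$-Lipschitz in $g$, so its variance is at most one. Thus

$$\max_{\mu\in\mathcal M_p\cap\mathcal B}g^T\mu=\sqrt{\tfrac12\log p}+O_P(1),\qquad\gamma(\mathcal M_p\cap\mathcal B)=O(\sqrt{\log p}). \tag{12}$$

Put $\ell:=\frac12\log N$. Let $d:=(n-\ell)_+$ in case (a) and $d:=n$ in case (b). Convergence in probability can be checked along subsequences, so in all proofs we assume that $n/\ell\to\kappa\in[0,\infty]$. We also set

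$$m:=2\lceil n\log^4(N/n)\rceil,\qquad N':=\lfloor N/\sqrt{\log N}\rfloor.$$

Both are $o(N)$. For $v\in\mathbb R^N$, let $v'$ consist of the first $N'$ coordinates and $v''$ of the others.

**Lemma 3.1** *(i) Let $a\in\mathbb R^N$ be deterministic, with $\|a\|=O(1)$ and $\|a'\|\to0$. Then*
$$\max_{x\in\mathcal C\cap\mathcal B}a^TAx\le\sqrt{(n-\ell)_+}\,\|a\|+o_P(\sqrt n).$$

*(ii) Let $\kappa>1$. Let $\mathcal V\subset\mathbb R_+^N$ be deterministic and compact, with $0\in\mathcal V$ and $\gamma(\mathcal V)=o(\sqrt n)$. If $\kappa<\infty$, suppose that all vectors in $\mathcal V$ vanish after coordinate $m$. Then, uniformly over unit vectors $\lambda\in\mathcal V+\mathcal M_N$,*
$$\|A^T\lambda\|\ge\sqrt n-\sqrt\ell\,\|\lambda'\|-o_P(\sqrt n).$$

The proof is in the appendix. By conditioning, the lemma also applies when $a$ and $\mathcal V$ depend on $y$ and the hypotheses hold in probability.

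### 3.1 Upper bounds

A single utility function is enough to confine the feasible set.

**Proposition 3.2** *Let $\psi\in\Psi_1$ with $\beta:=\beta(\psi)>0$. Then*

$$R_N\le\frac2\beta\sqrt{\frac dN}+o_P\Big(\sqrt{\frac nN}\Big), \tag{13}$$

*and, uniformly over $x\in\mathcal F_N$,*

$$S_N(Ax)\le\frac{d(1+\mathbb E\psi)}\beta-\frac\beta2\Big(\sqrt N\|x\|-\frac{\sqrt{2d(1+\mathbb E\psi)}}\beta\Big)^2+o_P(n). \tag{14}$$

**Proof.** Let $\varphi=-\psi'$ and $x\in\mathcal F_N$. Integrating the constraint against $\varphi$ and using (5), we get

$$\sum_i\psi(y_i)(Ax)_i\ge\sum_i\int\varphi(t)\,\rho(y_i-t,(Ax)_i)\,dt.$$

For any fixed $M>0$, the $i$th integral is at least

$$\tfrac12\min\big((Ax)_i^2,M^2\|x\|^2\big)\big(\varphi(y_i)-M\|\varphi'\|_\infty\|x\|\big).$$

By symmetrization and contraction [3, Chapter 11], the average $N^{-1}\sum_i\varphi(Y^i)\min((\theta^TZ^i)^2,M^2)$ differs from its mean by $O_P(\sqrt{n/N})$, uniformly over unit vectors $\theta$. The mean is at least $\beta(1-C/M^2)$, because $\mathbb E(\theta^TZ)^4\le C$. Since $M$ is arbitrary,

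$$\sum_i\psi(y_i)(Ax)_i\ge\tfrac12(\beta-o_P(1))N\|x\|^2 \tag{15}$$

uniformly over feasible $x$ with $\|x\|\le(n/N)^{1/4}$.

For any bounded continuous function $\chi$, we also have

$$\sum_i\chi(y_i)(Ax)_i\le\sqrt N\|x\|\Big(\sqrt{d\,\mathbb E\chi^2}+o_P(\sqrt n)\Big) \tag{16}$$

uniformly over $\mathcal F_N$. To see this, take $a_i=\chi(y_i)/\sqrt N$. Use (10) and Lemma 3.1(i) in case (a), and apply (11) to $A^Ta$ in case (b).

With $\chi=\psi$, inequalities (15) and (16) give the bound (13) for all feasible points of norm at most $(n/N)^{1/4}$. In particular, w.h.p. no feasible point has norm exactly $(n/N)^{1/4}$. By convexity, none has a larger norm, and (13) follows.

Finally, take $\chi=1+\psi$, so that $\mathbb E\chi^2=2(1+\mathbb E\psi)$. Subtracting (15) from (16) and completing the square gives (14). ■

### 3.2 Feasible points

To show that these bounds are attained, we begin with a uniform expansion of the constraints.

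**Lemma 3.3** *Suppose that $Y$ has a density $f\le\bar f$, where $\bar f$ is Lipschitz on $\mathbb R$. Fix $\eta\in(0,1)$ and $t_0,t_1\in\mathbb R$. Let $r$ be deterministic and of exact order $\sqrt{n/N}$. Then w.h.p., for all $x\in r\mathcal B$ and all $t\in\{y_1,\dots,y_N,t_0,t_1\}$,*

$$NH_N(x,t)\le-\sum_{i:\,y_i\le t}(Ax)_i+\frac{1+\eta}2Nr^2\bar f(t)+\Delta,$$

*where $\Delta:=Cr\,(n\log(1/r)+\log N)=o(n)$, with $C$ depending on $\eta$.*

**Proof.** Fix $t\in\mathbb R$ and $x\in r\mathcal B$. Put $z=x^TZ$ and $\rho=\rho(Y-t,z)$. For $j\ge1$,

$$\mathbb E[\rho^j\mid z]\le\frac{|z|^{j+1}}{j+1}\big(\bar f(t)+C|z|\big).$$

The sub-Gaussian norm of $z$ is at most $Cr$. Hence $\mathbb E\rho\le r^2\bar f(t)/2+Cr^3$, and

$$N\,\mathbb E\rho^j\le\tfrac12\,j!\,V(Cr)^{j-2}\quad(j\ge2),\qquad V:=CNr^3(\bar f(t)+r).$$

Under these moment bounds, Bernstein's inequality [3, Theorem 2.10] bounds a sum of at most $N$ independent copies of $\rho$ by

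$$N\mathbb E\rho+\sqrt{2Vu}+Cru\le\frac{1+\eta}2Nr^2\bar f(t)+Cr(n+u),$$

except with probability $e^{-u}$.

Apply this at $t_0$ and $t_1$. Apply it also at each $t=Y^j$, conditionally on $Y^j$ and omitting observation $j$. Take a union bound over these points and over an $r^4$-net of $r\mathcal B$ of size at most $(3/r^3)^n$, with $u=4n\log(3/r)+2\log N$.

The function $\rho$ is $1$-Lipschitz in $z$, and $\|A\|_{\rm op}\le2\sqrt N$ w.h.p. by (11). Passing from the net to the ball therefore costs at most $2Nr^4\le Crn$. The omitted observation contributes at most $r\max_i\|A_i\|$, and $\max_i\|A_i\|^2\le C(n+\log N)$ w.h.p. The assertion now follows from (5). ■

**Proposition 3.4** *Suppose that $I<\infty$ and, in case (a), that $\kappa>1$. Let $w\in\{w_0,w_c\}$ and $\eta\in(0,1/2)$, and put*

$$r:=\frac{2(1-\eta)}{\|w\|}\sqrt{\frac dN}.$$

*Then w.h.p. there is $x\in\mathcal F_N$ with $\|x\|\ge(1-2\eta)r$ and $S_N(Ax)\ge\frac12Nr^2\int_0^1w$.*

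**Proof.** Define $b\in\mathcal M_N$ by $b_i:=N\int_{(i-1)/N}^{i/N}w$. Then

$$S_k(b)=NW(k/N),\qquad\|b\|^2/N\to\|w\|^2,\qquad\|b'\|^2=o(N).$$

*Case (b).* Take $x:=rA^Tb/\|A^Tb\|$. By Doob's inequality, the set of vectors $(b\pm\mathbf 1_k)/\sqrt N$, $0\le k\le N$, has $\gamma=O(1)$. Inequality (11) and polarization give

$$(A^T\mathbf 1_k)^TA^Tb=nNW(k/N)+O_P(N\sqrt n)$$

uniformly in $k$, and $\|A^Tb\|=(1+o_P(1))\sqrt{nN}\|w\|$. Hence

$$S_k(Ax)=\frac{Nr^2}{2(1-\eta)}W(k/N)+o_P(n).$$

The choice $k=N$ gives the required bound on $S_N(Ax)$. Now apply Lemma 3.3 with $\bar f=f$, together with (7) and the Glivenko–Cantelli theorem. At all points $t\in T$ that need checking,

$$NH_N(x,t)\le-\frac{Nr^2}2\Big(\frac1{1-\eta}-1-\eta\Big)f(t)+o_P(n).$$

Since $\min_Tf>0$, the point $x$ is feasible w.h.p.

*Case (a).* Here $\log N\le2n$ for large $N$, so $\log m=O(\log n)$. We proceed in three steps.

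*Step 1: sufficient conditions for feasibility.* We have $w(p)\le W(p)/p$ and $W(p)^2\le p\|w\|^2$. With (7), these give

$$(W\circ F)'\le\|w\|^2,\qquad(\sqrt F)'\le\|w\|/2$$

almost everywhere on $\{F>0\}$, where both functions are locally Lipschitz. Both are continuous and vanish on $\{F=0\}$, so they are Lipschitz on $\mathbb R$ with these constants.

The $F(y_k)$ are uniform order statistics, so $\max_{k\ge m/2}|NF(y_k)/k-1|\to0$ in probability. Therefore, w.h.p.,

$$W(F(y_k))\le\Big(1+\frac\eta3\Big)W\Big(\frac kN\Big)\ \ (k\ge m/2),\qquad y_m-y_{m/2}\ge\delta:=\frac{\sqrt{m/N}}{2\|w\|}. \tag{17}$$

Apply Lemma 3.3 with $\bar f=W\circ F$ and with $\eta/3$ in place of $\eta$. Using the resulting $\Delta$, put

$$q:=\frac{1+\eta}2r^2b+\frac{2\Delta}m\mathbf 1_{m/2},\qquad\mathcal D:=\{z\in\mathbb R^N:S_k(z)\ge S_k(q)\text{ for all }k\}.$$

The choice of $m$ gives $\Delta/\sqrt m=o(r\sqrt n)$. Hence

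$$\|q\|\le(1-\eta^2)r\sqrt d+o(r\sqrt n),\qquad\|q'\|=o(r\sqrt n). \tag{18}$$

By the lemma and (17), w.h.p. every $x\in r\mathcal B$ with $Ax\in\mathcal D$ satisfies $H_N(x,y_k)\le0$ for all $k\ge m/2$.

For the remaining constraints, let a superscript $0$ denote the first $m$ coordinates, and define the polyhedron

$$\mathcal P:=\begin{cases}\{z:z^0\in\mathcal K(y^0)\},&\kappa<\infty,\\ \{z:z^0\in\mathcal K(y^0),\ z_i\ge-\delta\text{ for }i>m\},&\kappa=\infty.\end{cases}$$

If $\kappa<\infty$, the omitted inequalities hold automatically on $A(r\mathcal B)$ w.h.p. Indeed, $r\max_i\|A_i\|\le Cn/\sqrt N$ w.h.p., and $m/n^2\to\infty$.

Now let $x\in r\mathcal B$, $Ax\in\mathcal P$ and $k\le m/2$. By (17), the rows $i>m$ contribute zero to $H_N(x,y_k)$. The first $m$ rows contribute a nonpositive total. Thus, w.h.p.,

$$x\in r\mathcal B,\quad Ax\in\mathcal P\cap\mathcal D\quad\Longrightarrow\quad x\in\mathcal F_N. \tag{19}$$

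*Step 2: the multipliers of the tail constraints form a small set.* Define

$$\pi(\nu):=-\inf_{z\in\mathcal P}\nu^Tz,\qquad\mathcal V:=\{\nu\in\mathcal B:\pi(\nu)\le r\sqrt n\}.$$

Since $\mathbb R_+^N\subset\mathcal P$, we have $\pi\ge0$ and $\mathcal V\subset\mathbb R^N_+$. The set $\mathcal V$ is compact, contains $0$, and depends only on $y$. If $\kappa<\infty$, its elements vanish after coordinate $m$. We claim that

$$\gamma(\mathcal V)=o_P(\sqrt n). \tag{20}$$

Fix $M>0$ and put $s=Mr$. For $\nu\in\mathcal V$ and $z\in\mathcal P$,

$$-s\nu^Tg=\nu^T(z-sg)-\nu^Tz\le\|z-sg\|+r\sqrt n.$$

Consequently,

$$\tfrac12\gamma(\mathcal V)\le s^{-1}\,\mathbb E_g\operatorname{dist}(sg,\mathcal P)+\sqrt n/M. \tag{21}$$

Condition on $y_{m+1}$, and put $p=F(y_{m+1})$. Then $y^0$ is an ordered sample from the distribution function $\min(F/p,1)$. This law satisfies the hypothesis of Proposition 2.6 with the function $w(p\,\cdot)$. Since $p=(1+o_P(1))m/N$,

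$$m\|w(p\,\cdot)\|^2=\frac mp\int_0^pw^2=o_P(N).$$

Ordering the sample does not change the law of the distance in Proposition 2.6. That proposition and the conditional Markov inequality give

$$s^{-1}\,\mathbb E_g\operatorname{dist}(sg^0,\mathcal K(y^0))=o_P(s\sqrt N)+O_P(\log^{3/2}m)=o_P(\sqrt n).$$

If $\kappa=\infty$, the coordinates $i>m$ add at most

$$N\,\mathbb E(sg_1-\delta)_+^2\le Ns^2e^{-\delta^2/(2s^2)}=o(ns^2)$$

to the expected squared distance, because $\delta^2/s^2$ has order $\log^4(N/n)$. As $M$ is arbitrary, (21) proves (20).

*Step 3: separation.* The polyhedron $\mathcal P\cap\mathcal D$ is nonempty, since it contains $q\ge0$. Suppose that it does not meet $A(r\mathcal B)$. Then there is a unit vector $\lambda$ with

$$r\|A^T\lambda\|<\inf_{z\in\mathcal P\cap\mathcal D}\lambda^Tz.$$

By linear programming duality, we can write $\lambda=\nu+\mu$ so that the right side equals $\inf_{\mathcal P}\nu^Tz+\inf_{\mathcal D}\mu^Tz$, with both infima finite. Finiteness forces $\nu\ge0$ and $\mu\in\mathcal M_N$, and the second infimum is then $\mu^Tq$. Hence

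$$r\|A^T\lambda\|+\pi(\nu)<\mu^Tq\le\lambda^Tq.$$

For large $N$, (18) gives $\lambda^Tq\le r\sqrt n$. Also $0\le\nu\le\lambda$, so $\nu\in\mathcal V$. Using (18) again,

$$\|A^T\lambda\|\le(1-\eta^2)\sqrt d\,\|\lambda''\|+o(\sqrt n). \tag{22}$$

On the other hand, $\sqrt n-\sqrt\ell\|\lambda'\|$ is at least $\sqrt n-\sqrt\ell$. By the Cauchy–Schwarz inequality, it is also at least $\sqrt d\|\lambda''\|$. Lemma 3.1(ii) and (20) therefore give

$$\|A^T\lambda\|\ge(1-\eta^2)\sqrt d\,\|\lambda''\|+\eta^2(\sqrt n-\sqrt\ell)-o_P(\sqrt n).$$

Since $\kappa>1$, this contradicts (22) w.h.p.

By (19), w.h.p. there is thus a feasible $x$ with $Ax\in\mathcal D$. It satisfies $S_N(Ax)\ge S_N(q)\ge\frac12Nr^2W(1)$. Since $b\in\mathcal M_N$, it also satisfies $b^TAx\ge b^Tq\ge\frac12r^2\|b\|^2$. Lemma 3.1(i), with $a=b/\sqrt N$, now yields $\|x\|\ge(1-\eta-o_P(1))r$. ■

### 3.3 Radius, optimal value and optimal solutions

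**Theorem 3.5** *Let Assumption 2.1 hold, and let $n\to\infty$ and $n/N\to0$. Put $d=(n-\frac12\log N)_+$ in case (a) and $d=n$ in case (b). Let $I$ and $c$ be given by (6), with the convention $1/\infty=0$. Then*

*(i) $\displaystyle R_N^2=\frac{4d}{NI}+o_P\Big(\frac nN\Big)$;*

*(ii) $\displaystyle\vartheta_N=\frac d{Nc}+o_P\Big(\frac nN\Big)$;*

*(iii) problem (9) has an optimal solution w.h.p., and if $I<\infty$, then uniformly over its optimal solutions $x^N$,*
$$\|x^N\|^2=\frac{2d}{Nc\bar w}+o_P\Big(\frac nN\Big).$$

**Proof.** Parts (i) and (ii). The upper bounds follow from (13) and (14) by choosing $\psi$ nearly optimal in (6). If $I=\infty$, or if $\kappa\le1$ in case (a), the lower bounds are trivial because $0\in\mathcal F_N$. Otherwise, apply Proposition 3.4 with $w_0$ and with $w_c$. By Lemma 2.4(ii), w.h.p.

$$R_N^2\ge(1-2\eta)^2(1-\eta)^2\frac{4d}{NI},\qquad\vartheta_N\ge\frac{2(1-\eta)^2d\,\bar w}{N\|w_c\|^2}=(1-\eta)^2\frac d{Nc}.$$

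Let $\eta\downarrow0$.

Part (iii). By (13), $\mathcal F_N$ is compact w.h.p., so optimal solutions exist. By part (ii), they satisfy $S_N(Ax^N)=d/c+o_P(n)$. Insert this in (14), with $\psi=\psi_j$ from Lemma 2.4(iii). As $j\to\infty$,

$$\beta(\psi_j)\to\bar w>0,\qquad\frac{1+\mathbb E\psi_j}{\beta(\psi_j)}\to\frac1c,\qquad\frac{2(1+\mathbb E\psi_j)}{\beta(\psi_j)^2}\to\frac2{c\bar w}.$$

Letting first $N\to\infty$ and then $j\to\infty$ gives $\sqrt N\|x^N\|=\sqrt{2d/(c\bar w)}+o_P(\sqrt n)$. ■

**Remark 3.6** (i) Take $T=\mathbb R$ and a normal benchmark with variance $\sigma^2$. To the accuracy of the theorem, noise of variance $8\sigma^2d/N$ can be added without losing sample dominance. The SAA solution adds noise of variance about $6.27\,\sigma^2d/N$ and reports a mean gain of about $2.12\,\sigma d/N$. Its true mean gain is zero.

(ii) For $\psi\in\Psi_1$, the number $1/\beta(\psi)^2$ is the classical variance factor of the regression M-estimator with score $\psi$; see [6]. When $\log N=o(n)$ and $I<\infty$, the radius is therefore asymptotic to twice the error $\sqrt{n/(NI)}$ predicted by the best such factor.

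(iii) The theorem is unchanged if $x$ is restricted to a closed set containing a ball of fixed radius about $0$. It also covers noise $\Sigma^{1/2}Z$ with $\Sigma$ positive definite, if $\|x\|$ is replaced by the tracking error $\sqrt{x^T\Sigma x}$.

The theorem does not determine the rate when $I=\infty$, or when $n/\ell\to1$ in case (a). It also leaves open dimensions proportional to $N$, heavy-tailed noise, and noise whose conditional law depends on $Y$.

## 4 Appendix

The proof of Lemma 3.1 uses two classical results.

**Lemma 4.1** ([7]; see [18, Theorem II.1(i)]) *Let $\mathcal S_1,\mathcal S_2$ be compact sets, $\phi$ a continuous function, $\Gamma$ a standard normal matrix, and $\Pi$ a square matrix. For every $\tau\in\mathbb R$,*

$$\begin{aligned}&\mathrm{Prob}\Big\{\min_{u\in\mathcal S_1}\max_{v\in\mathcal S_2}\big[v^T\Gamma\Pi u+\phi(u,v)\big]<\tau\Big\}\\&\quad\le2\,\mathrm{Prob}\Big\{\min_{u\in\mathcal S_1}\max_{v\in\mathcal S_2}\big[\|\Pi u\|g^Tv+\|v\|\tilde g^T\Pi u+\phi(u,v)\big]\le\tau\Big\}.\end{aligned}$$

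The cited statement has $\Pi$ equal to the identity. A change of variables gives the case of invertible $\Pi$, and a passage to the limit gives the general case.

**Lemma 4.2** ([11]) *Independent copies $\zeta_1,\dots,\zeta_p$ of $\zeta$ can be coupled with independent standard normal variables $g_1,\dots,g_p$ so that*

$$\mathrm{Prob}\Big\{\max_{k\le p}\Big|\sum_{i\le k}(\zeta_i-g_i)\Big|>C\log p+u\Big\}\le Ce^{-u/C},\qquad\forall u>0.$$

Apply Lemma 4.2 independently to each column of a block $\hat A$ of $p$ consecutive rows of $A$. This produces a standard normal matrix $\Gamma$ that is independent of the other rows. By a union bound and summation by parts, w.h.p.

$$\|(\hat A-\Gamma)^T\mu\|\le C\mu_1\sqrt n\log N,\qquad\forall\mu\in\mathcal M_p. \tag{23}$$

If $\kappa<\infty$, then $m$ has order $n\log^4N$. In that case $\log m=o(\ell)$, and the right side of (23) is $o(1)$ whenever $\mu_1\le m^{-1/2}$.

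**Proof of Lemma 3.1.** Part (i). If $\kappa=\infty$, the assertion follows by applying (11) to $A^Ta$. Let $\kappa<\infty$, and put $h:=\sum_{i>N'}a_iA_i$. Then $\|A^Ta-h\|=o_P(\sqrt n)$ and $\|h\|\le\sqrt n\|a\|+O_P(1)$. It suffices to bound $h^Tx$, and we may assume that $h\ne0$.

Couple the first $N'$ rows with a matrix $\Gamma$ independent of $h$. Let

$$\mathcal M':=\{\mu\in\mathcal M_{N'}\cap\mathcal B:\mu_1\le m^{-1/2}\}.$$

By (23), w.h.p.

$$\mu^T\Gamma x\ge-o(1),\qquad\forall\mu\in\mathcal M',\ x\in\mathcal C\cap\mathcal B. \tag{24}$$

Each $\mu\in\mathcal M_{N'}\cap\mathcal B$ is the sum of $\min(\mu,\mu_m)\in\mathcal M'$ and $(\mu-\mu_m)_+$. The latter can be regarded as an element of $\mathcal M_m\cap\mathcal B$. Hence (12) gives $\max_{\mu\in\mathcal M'}g^T\mu=(1+o_P(1))\sqrt\ell$.

If $\kappa<1$, let $s=1$ and let $\mathcal S$ be the unit sphere. If $\kappa\ge1$, fix $0<s<\kappa^{-1/2}$ and let

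$$\mathcal S:=\{x:\|x\|=1,\ h^Tx\ge\sqrt{1-s^2}\,\|h\|\}.$$

In both cases $\max_{x\in\mathcal S}|\tilde g^Tx|\le s\sqrt n+O_P(1)$. Therefore

$$\min_{x\in\mathcal S}\max_{\mu\in\mathcal M'}\big[g^T\mu+\|\mu\|\tilde g^Tx\big]\ge(1-s\sqrt\kappa-o_P(1))\sqrt\ell,$$

which tends to infinity in probability. Apply Lemma 4.1 to $-\Gamma$, conditionally on $h$. W.h.p., every $x\in\mathcal S$ admits $\mu\in\mathcal M'$ with $\mu^T\Gamma x\le-1$. By (24), $\mathcal S\cap\mathcal C=\emptyset$ w.h.p.

For $\kappa<1$, this means that $\mathcal C=\{0\}$. For $\kappa\ge1$, it gives $h^Tx\le\sqrt{1-s^2}\|h\|$ on $\mathcal C\cap\mathcal B$, and we let $s\uparrow\kappa^{-1/2}$.

Part (ii). Let $\Lambda$ be the compact set of unit vectors $\lambda=\nu+\mu$ with $\nu\in\mathcal V$ and $\mu\in\mathcal M_N$. Since $\nu\ge0$, we have $\|\mu\|\le1$ and $\mu_k\le k^{-1/2}$. If $\kappa=\infty$, then $\gamma(\Lambda)=o(\sqrt n)$ by (12), and (11) gives the result.

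Let $\kappa<\infty$. Split $\lambda=(\lambda^0,\lambda^1)$ after coordinate $m$, and let $A^0$ consist of the first $m$ rows of $A$. The vector $\lambda^1$ is nonincreasing, with first entry at most $m^{-1/2}$. By (23), we may replace the last $N-m$ rows of $A$ by a standard normal matrix independent of $A^0$, at a cost of $o_P(1)$.

Condition on $A^0$, and apply Lemma 4.1 with $u=\lambda\in\Lambda$, with $v$ in the unit sphere, and with

$$\Pi\lambda=(0,\lambda^1),\qquad\phi(\lambda,v)=v^T(A^0)^T\lambda^0+\sqrt\ell\,\|\lambda'\|.$$

It remains to show that, uniformly on $\Lambda$,

$$\big\|(A^0)^T\lambda^0+\|\lambda^1\|g\big\|+\tilde g^T\lambda^1+\sqrt\ell\,\|\lambda'\|\ge\sqrt n-o_P(\sqrt n). \tag{25}$$

The unit vectors $(\lambda^0,\|\lambda^1\|)$ form a set with $\gamma$ at most $\gamma(\mathcal V)+\gamma(\mathcal M_m\cap\mathcal B)+1=o(\sqrt n)$. Applying (11) to the matrix $[(A^0)^T,g]$ shows that the first term of (25) is $\sqrt n+o_P(\sqrt n)$.

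For the second term, write

$$\lambda^1=(\lambda^1-\lambda_{N'})_++\min(\lambda^1,\lambda_{N'}).$$

The first summand is nonnegative and nonincreasing, with norm at most $\|\lambda'\|$. By (12), its inner product with $\tilde g$ is at least $-\sqrt\ell\|\lambda'\|-O_P(1)$. The second summand is nonnegative and nonincreasing, with entries at most $(N')^{-1/2}$. By summation by parts and Doob's inequality, its inner product with $\tilde g$ is $O_P(\sqrt{N/N'})=o_P(\sqrt n)$, uniformly on $\Lambda$. This proves (25). ■
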